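# On the Cost of Recovering from Missing States Using Testing Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Testing Bayesian Network (TBN) chooses each of its conditional distributions among $N$ candidates, according to the interval into which a posterior falls. TBNs have been proposed for recovering a query when the hidden variables of a model have too few states, but the known construction may need exponentially many intervals and can fail even then. We study which structures permit recovery at polynomial cost, assuming that the query node is a leaf and that every variable keeps at least two states. On polytrees with $n$ nodes, bounded in-degree and bounded cardinalities, conditional KL-divergence $\varepsilon$ can be attained with $N$ polynomial in $n/\varepsilon$, for any evidence nodes and any true parameters. This fails on skeletons of treewidth two, where merging five states into two can force $N=2^{\Omega(n^{1/5})}$ for $\varepsilon=n^{-9}$. Our main result is a dichotomy for families of skeletons that are closed under taking subgraphs, subdividing and unsubdividing edges, and attaching leaves. For bounded degrees and cardinalities, and for TBNs that may omit edges, polynomial recovery is possible if and only if the family excludes some ladder. The lower bounds are unconditional and allow arbitrary real parameters.

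## 1. Introduction

A Bayesian network (BN) brings domain knowledge into supervised learning, along with any mistakes in that knowledge. One mistake that is hard to avoid is giving a hidden variable too few states. It amounts to a *state-space abstraction* (Chang & Fung, 1990; Wellman & Liu, 1994), and it can put the true query out of reach of every parameter setting.

Huang & Darwiche (2021) proposed a remedy. They showed that on a polytree whose abstracted nodes are unobserved ancestors of the query node, the query is preserved by Conditional Probability Tables (CPTs) that vary with the evidence. They then suggested realizing such CPTs with Testing Bayesian Networks (Choi & Darwiche, 2018; Choi et al., 2019), and identified two obstacles. Their construction may need one interval for each instantiation of the evidence. Moreover, a TBN sees the evidence only through posteriors, so it may confuse instantiations that call for different CPTs. Their experiments, like those of Shen et al. (2019), nevertheless showed good recovery with few intervals. The universal approximation theorem of Choi et al. (2019) does not explain this, since it builds a new structure for each function and accuracy.

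This leaves two questions. Can a TBN of reasonable size always recover from missing states on a polytree? And is the polytree assumption needed? We answer both and locate the boundary. For bounded degrees and cardinalities, leaf queries, and families of structures with the closure properties listed above, polynomially many intervals suffice exactly when the family excludes a *ladder*, which consists of two paths joined by a sequence of rungs. Beyond polytrees, our TBNs may omit some edges. One might have expected bounded treewidth to suffice. It does for exact inference, and also for approximately compiling BN classifiers with observed features into decision diagrams (Chubarian & Turán, 2020; Chubarian et al., 2025). Ladders, however, have treewidth two.

Two ideas underlie these results. For the upper bound, we use the posterior of a binary node to store a rounded message. We then show how evidence nodes can send such messages against the direction of edges without disturbing other messages. Geometric rounding is standard in approximation schemes, and storing many digits in one real number is familiar from Siegelmann & Sontag (1995). What we add is a way to carry out the computation inside a prescribed polytree.

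For the lower bound, we split the evidence between the two sides of a ladder, so that only the query node sees both parts. The usual communication argument does not apply directly, because the sides hold real numbers and are correlated through many shared ancestors. We remove these real degrees of freedom one at a time, with little effect on the output. This uses a packing argument due to Dudley (1978) and the extraction property of inner products (Chor & Goldreich, 1988; Impagliazzo et al., 1989). See Vardi et al. (2021) for a use of inner products against piecewise linear neural networks.

Section 2 defines TBNs and recovery problems. Section 3 trades the loops of a network for additional states. Sections 4 and 5 give the upper and lower bounds, Section 6 combines them, and Section 7 concludes. All proofs appear in the supplementary material that follows the references.

## 2. Testing Bayesian Networks and Recovery Problems

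Variables are written in uppercase, their states in lowercase, and sets in bold. The *skeleton* of a DAG is its underlying undirected graph, and a *polytree* is a DAG whose skeleton is a tree. A network has $n\ge2$ nodes, each with at most $k$ states, at most $d\ge1$ parents and at most $\Delta$ neighbors.

We follow the TBN semantics of Huang & Darwiche (2021). For a node $X$ with parents $\mathbf U$, we call an instantiation $\mathbf u$ a *row*. Each row has a partition of $[0,1]$ into at most $N$ intervals, and one distribution on $X$ per interval. Roots have a single distribution. Nodes are processed in a topological order that is part of the TBN. When $X$ is reached, the earlier nodes already form a BN. Each row $\mathbf u$ *tests* the posterior of $\mathbf u$ in that BN, given the evidence on the earlier nodes, and selects the distribution of the interval that contains it. The query is answered in the resulting BN.

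Huang & Darwiche also require non-testing nodes to come as early as possible. Our constructions meet this requirement by treating all non-root nodes as testing and placing the roots first. Our lower bounds hold for every order.

**Definition 1.** *A 'recovery problem' consists of a BN with distribution $Pr$, evidence nodes $\mathbf E$, a childless query node $Q\notin\mathbf E$, and an abstraction. The nodes outside $\mathbf E\cup\{Q\}$ are 'hidden.' The abstraction merges states of hidden nodes and leaves every node with at least two states. A 'TBN for the problem' has the abstracted nodes and a subset of the original edges. If it computes $Pr'(Q|\mathbf e)$, its 'error' is*

$$\sum_{\mathbf e}Pr(\mathbf e)\sum_q Pr(q|\mathbf e)\ln\frac{Pr(q|\mathbf e)}{Pr'(q|\mathbf e)} .$$

The error is infinite if $Pr'(Q|\mathbf e)$ is undefined for some $\mathbf e$ with $Pr(\mathbf e)>0$.

**Definition 2.** *A family $\mathcal C$ of undirected graphs admits 'polynomial recovery' iff for all $k$ and $\Delta$ there is a constant $a$ with the following property. For every recovery problem with these bounds and with skeleton in $\mathcal C$, and every $\varepsilon\in(0,1)$, some TBN with $N\le(n/\varepsilon)^a$ has error at most $\varepsilon$.*

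## 3. Loops as Additional States

We first rewrite a query as a computation on a polytree with larger variables. The cost depends on the following quantity.

**Definition 3.** *The 'bond size' of a graph is the least $w\ge1$ such that any two disjoint node sets, each inducing a connected subgraph, are joined by at most $w$ edges.*

A tree has bond size one and a cycle has bond size two.

**Definition 4.** *A 'tree model' with parameters $(K,\xi)$ consists of the following.*

- *A polytree $\mathcal T$ that contains $Q$. Its childless nodes, called 'sinks,' are $Q$ and some evidence nodes. Its other nodes are hidden. A node may also have 'side parents,' which are evidence nodes outside $\mathcal T$.*
- *A 'local variable' $y_V$ with at most $K$ values for each hidden node $V$. For a sink $S$, the symbol $y_S$ denotes its state.*
- *A factor $\phi_X$ for each node $X$, with values in $\{0\}\cup[\xi,1]$. It depends on $y_X$, on the local variables of the parents of $X$ in $\mathcal T$, and on the states of the side parents of $X$.*

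*The sum of $\prod_X\phi_X$ over the hidden local variables must be positive for all $q$ and $\mathbf e$. Normalizing it over $q$ gives the 'query' of the model.*

**Theorem 1.** *Consider a recovery problem whose BN parameters are all at least $\xi>0$ and whose skeleton has bond size $w$. Then $Pr(Q|\mathbf E)$ is the query of a tree model on a subgraph of the BN, with parameters $(K,\xi)$ where $K=k^{1+\Delta(w-1)}$.*

The proof carries the value of each deleted parent along a path of the tree. This extends the harmless edge deletion of Huang & Darwiche (2021) from directed paths to arbitrary ones, which is possible because factors need not be normalized.

## 4. Recovering with Polynomially Many Intervals

We next show that a TBN can evaluate any tree model while using only two states of each hidden node.

**Theorem 2.** *Consider a tree model with parameters $(K,\xi)$, $K\ge2$, at most $n$ nodes and in-degree at most $d$, and let $\eta\in(0,1)$. Some TBN on $\mathcal T$ and its side parents, using two states of each hidden node, computes the query within a factor $e^{\pm n\eta}$ for all $q$ and $\mathbf e$. It uses $N$ equally spaced intervals, where*

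$$N\le\big(n\ln(K/\xi)/\eta\big)^{O(dK^2)} .$$

In the construction, each hidden node is almost uniform when it is tested, and its small bias encodes a message. A child reads this bias through its test. The difficulty is a subtree that hangs below a node $U$, away from $Q$. Its evidence arrives after the CPT of $U$ has been selected.

We handle such a subtree with a directed path from a child of $U$ to an evidence node. The hidden nodes on this path nearly copy one another, and the first is weakly coupled to $U$. The message is computed on the way down. The final evidence node then selects a likelihood that encodes the result. Ordinary inference carries this likelihood back up the path, and the weak coupling scales it to the right digit position at $U$.

Combining the two theorems gives our upper bound. It makes no assumption on the true parameters.

**Theorem 3.** *Consider a recovery problem whose skeleton has bond size $w$, and let $K=k^{1+\Delta(w-1)}$. For every $\varepsilon\in(0,1)$, some TBN with $N\le(nK/\varepsilon)^{O(dK^2)}$ equally spaced intervals has error at most $\varepsilon$.*

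*On a polytree the bound is $(nk/\varepsilon)^{O(dk^2)}$ and no edge is omitted. In this case $Q$ may also have children, provided that no abstracted node lies on the $X$-side of an edge $Q\to X$.*

The second part covers the setting of Huang & Darwiche (2021) whenever abstracted nodes keep two or more states. It also allows abstracted nodes that are not ancestors of $Q$.

## 5. Ladders as Obstacles to Recovery

We now turn to structures on which no such construction exists.

**Definition 5.** *A 'ladder network' with $T$ rungs has two directed 'rails' $A_1\to\cdots\to A_T$ and $B_1\to\cdots\to B_T$, and a binary query node with parents $A_T$ and $B_T$. Rung $t$ consists of a hidden root $R_t$, binary 'inputs' $X_t$ and $Y_t$, and edges*

$$X_t\to A_t\leftarrow R_t\to B_t\leftarrow Y_t .$$

*In a 'flat' ladder, each input is the end of its own directed chain, and each node of that chain has its own evidence root as a parent. In a 'nested' ladder, $X_t$ and $Y_t$ are the rail ends of a separate side ladder, which has evidence roots as inputs and no query node.*

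Both kinds have degree at most four and skeletons of treewidth two. Their moral graphs also have bounded treewidth, so exact inference takes linear time.

In the next two theorems, all nodes have at most five states and the evidence nodes are binary roots. The abstraction reduces the nodes of the two main rails from five states to two, as in the model compression experiments of Huang & Darwiche (2021).

**Theorem 4.** *For every integer $m\ge9$ there is a $T$ such that the following holds for all sufficiently large primes $L$. There is a recovery problem on a flat ladder, with $T$ rungs and $O(T\log L)$ nodes, for which every TBN with $N\le L^m$ has error greater than $L^{-17}$.*

**Theorem 5.** *For every sufficiently large $N$, there is a recovery problem on a nested ladder with $n=\Theta(\log^5N)$ nodes for which every TBN with $N$ intervals has error $\Omega((\log N)^{-42})$. On these problems, error $n^{-9}$ requires $2^{\Omega(n^{1/5})}$ intervals.*

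The true query in both theorems is an inner product of inner products of inner products. With binary rails, the state of the TBN after a rung consists of two marginals and one joint probability. We use the innermost products to make the marginals constant, after which each part of the ladder acts on the joint probability by an affine map. The middle products let us make the slopes of these maps constant, so that the final state is a sum. The outer product then cannot be read from that sum.

The logarithmic rate in Theorem 5 is correct up to its exponent, as the next result shows.

**Theorem 6.** *Consider a recovery problem on any DAG in which all evidence nodes are roots. For every $N\ge2$, some TBN with $N$ intervals has error at most $kd\ln k/\ln N$.*

## 6. A Dichotomy for Recovery

The *ladder graph* with $t$ rungs is the $2\times t$ grid. Families that exclude a ladder as a minor have been characterized by Huynh et al. (2020). We need only the simple fact that, at bounded degree, they have bounded bond size.

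**Definition 6.** *A family of undirected graphs is 'topological' iff it is closed under taking subgraphs, subdividing an edge, undoing a subdivision, and attaching a new leaf.*

Such a family restricts how loops are arranged. It does not restrict their lengths or the trees attached to them. We can now state the main result.

**Theorem 7.** *A topological family admits polynomial recovery if and only if it does not contain all ladder graphs.*

Forests therefore admit polynomial recovery, and so do graphs in which no two cycles share an edge. Planar graphs do not, and neither do graphs of treewidth at most $t$ for any $t\ge2$.

## 7. Conclusion

For leaf queries, bounded degrees and bounded cardinalities, we determined the topological families on which testing can make up for missing states at polynomial cost. Polytrees are among them. Structures of treewidth two are not, although inference on our examples is easy.

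Three limitations suggest further work. Our upper bounds construct a TBN from the true model, with large exponents, and say nothing about finding it by gradient descent. The hidden nodes of that TBN carry codes, so their posteriors do not approximate those of the merged states. Finally, our lower bounds leave two states on each rail node. We do not know whether they extend to every fixed number of remaining states.

---

# Supplementary Material

## A. Proof of Theorem 1

Keep only $\mathbf E\cup\{Q\}$ and their ancestors, and delete the edges that leave evidence nodes. Let $G_0$ be the connected component of $Q$. Up to a factor independent of $q$, the probability $Pr(q,\mathbf e)$ is the product of the CPTs of the nodes in $G_0$, summed over the hidden nodes of $G_0$. A parent of such a node either lies in $G_0$ or is an evidence node outside it. In the second case we make it a side parent.

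Every hidden node of $G_0$ has a child in $G_0$. Choose one outgoing edge for each hidden node. The chosen edges form a forest, since every undirected cycle in a DAG has a node with two outgoing edges on the cycle. Extend this forest to a spanning tree $\mathcal T$ of $G_0$. Its sinks are exactly $Q$ and the evidence nodes of $G_0$.

Initially, let each local variable be the original variable and each factor its CPT. Call an edge $U\to X$ of the BN *loose* if both its ends lie in $\mathcal T$ but the edge does not. For each loose edge, consider the path from $U$ to $X$ in $\mathcal T$. Its *carriers* are $U$ and the hidden nodes on the path. Add a copy of $U$ to the local variable of every carrier other than $U$.

No two sinks are adjacent, so consecutive carriers are either adjacent or parents of a common sink. In both cases some factor may depend on both. Multiply that factor by the indicator that their values for $U$ agree. The last carrier is $X$ or a parent of $X$ in $\mathcal T$, so the CPT of $X$ can read $U$ from it. These changes preserve the sum.

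Removing an edge of $\mathcal T$ splits it into two connected sets, so at most $w-1$ loose edges are routed through that edge. A node therefore holds at most $\Delta(w-1)$ copies. ∎

## B. Proof of Theorem 2

Side parents come first in the order and have uniform distributions. Below, "parent" means a parent in $\mathcal T$.

**Branches.** Give each hidden node a *principal child*. This is its neighbor toward $Q$ if that neighbor is a child, and an arbitrary child otherwise. The node is then a *principal parent* of that child. Following principal children leads to a sink, and the nodes that lead to the same sink form a *branch*.

Every non-principal edge points away from $Q$. Hence each branch other than that of $Q$ is joined to the part of $\mathcal T$ containing $Q$ by a single edge $U\to X$, with $X$ in the branch. These are all the non-principal edges. Call $U$ the *anchor* of the branch and $X$ its *entry*. Call the directed path from $X$ to the sink of the branch its *return path*.

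**Order.** The procedure $\mathrm{Visit}(X)$ takes the principal parents $V$ of $X$ in turn. For each, it runs $\mathrm{Visit}(V)$ and then runs $\mathrm{Visit}(S)$ for the sink $S$ of every branch anchored at $V$. Finally it lists $X$. Running $\mathrm{Visit}(Q)$ lists every node once, in topological order. A branch is *complete* once its sink has been listed.

We will use two properties of this order.

1. Just before $X$ is listed, its parents lie in different components of the listed part of $\mathcal T$. They are therefore independent given the evidence so far.
2. Let $X$ be a child of $V$. A node listed between $V$ and $X$ either was listed by a finished call $\mathrm{Visit}(S)$ for a branch anchored at $V$, or is connected to $V$ only through $X$. So the posterior of $V$ when $X$ is reached is its posterior when $V$ was listed, updated by one likelihood for each complete branch anchored at $V$.

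**Tables.** Fix the evidence. Multiply the factors of the nodes listed by $\mathrm{Visit}(X)$, and average over the local variables of the hidden ones other than $X$. Call the result $t_X$. It depends on $y_X$ and, if $X$ is on a return path with anchor $U$, on $y_U$. We have

$$t_X=\operatorname{Avg}\Big[\phi_X\prod_V t_V^+\Big],\qquad t_V^+=t_V\prod_S t_S . \tag{1}$$

Here $V$ ranges over the principal parents of $X$, the average is over their local variables, and $S$ ranges over the sinks of the branches anchored at $V$. Normalizing $t_Q$ gives the query.

From now on, evaluate (1) while rounding each positive entry of each $t_X$ down to the form $e^{-\eta j}$, with $j\ge0$ an integer. This changes each entry of $t_Q$ by a factor in $[e^{-n\eta},1]$. It is therefore enough for the TBN to output the normalization of the rounded $t_Q$. Positive entries of $t_X$ and $t_V^+$ are at least $(\xi e^{-\eta}/K)^n$, so their exponents satisfy

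$$j\le J:=\lceil n(1+\ln(K/\xi)/\eta)\rceil .$$

**Codes.** For a hidden node $V$, lay out $t_V$ and the tables $t_S$ in (1) as $K\times K$ arrays with the same indexing, repeating entries where needed. Represent the entry $e^{-\eta j}$ by the digit $j$, and zero by the digit $J+1$. Reading the digits of $t_X$ in base $n(J+1)+1$ gives an integer $c_X\in[0,C)$, where $C=(n(J+1)+1)^{K^2}$.

Adding at most $n$ codes causes no carry. Hence $c_V+\sum_Sc_S$ is less than $C$ and determines $t_V^+$, with digits above $J$ representing zero.

**Scales.** Color the hidden nodes by $\chi(V)\in\{0,\dots,d-1\}$ so that the parents of any node have distinct colors. To do so, take the nodes in order of distance from $Q$ and color their parents. At most one of these parents has been colored before. For a sufficiently small absolute constant $\sigma_0>0$, put

$$D=4nC,\quad \sigma=\frac{\sigma_0}{n^2D^{2d}},\quad \tau=\sigma D^d,\quad \sigma_V=\sigma D^{\chi(V)},\quad \gamma_V=4C\sigma_V\le\frac\tau n .$$

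For an evidence sink $S$, let $\hat c_S=c_S-C$ if $S$ is in its first state, and $\hat c_S=c_S+C$ otherwise. At any point in the order, define

$$I_V=c_V+\sum_S\hat c_S ,$$

where the sum is over the complete branches anchored at $V$. Then $|I_V|<D/2$ and $\sigma_V|I_V|<\tau/2$. When the principal child of $V$ is reached, $I_V \bmod C$ determines $t_V^+$.

**The CPTs to be selected.** Name the two states used at each hidden node $\pm1$. A distribution on them is specified by its mean. Suppose that the rows of $X$ know $I_V$ for every parent $V$. A row also knows the states of the side parents, since they are part of the row. By (1) it can compute $t_X$, and at an evidence sink it can do so for each possible state of that sink. It then selects as follows.

- A hidden node $X$ on no return path has mean $\sigma_Xc_X$, whatever the states of its parents.
- A hidden entry $X$ with anchor $U$ has mean $\gamma_Uu+\sigma_Xc_X$ given $U=u$.
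- A later hidden node $X$ on a return path, with predecessor $V$, has mean $(1-|\delta|)v+\delta$ given $V=v$. Here $\delta=\sigma_Xc_X-\sigma_VI_V$, so $|\delta|<\tau$.
- At an evidence sink $S$, let $\lambda_s$ be the value of $\hat c_S/(4C)$ when $S=s$. Then $|\lambda_s|\le1/2$, and $\lambda_s$ is negative for the first state and positive for the others. Fix positive weights $w_s$ with $\sum_sw_s=1$ and $\sum_sw_s\lambda_s=0$. Select $\theta(s|v)=w_s(1+\lambda_sv)$, where $v$ is the state of the predecessor on the return path. If $S$ is itself the entry, select $\theta(s|u)=w_s(1+\gamma_U\lambda_su)$.
- Node $Q$ selects the normalization of $t_Q$, whatever the states of its parents.

Under these selections, the evidence has positive probability and the output is as required. It remains to show that the rows can obtain the integers $I_V$ from their tests. We argue by induction along the order, assuming that all earlier selections were as above. All implied constants are absolute.

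**Claim 1.** *A complete branch with anchor $U$ and sink $S$ contributes a likelihood proportional to $1+\lambda'u$, where $|\lambda'|\le\gamma_U$ and $\lambda'=\sigma_U\hat c_S+O(\tau^2)$.*

This is exact if $S$ is the entry. Otherwise, note that the selected CPTs ignore principal parents off the return path, so their subtrees contribute constant factors. Along the path, each hidden node differs from its predecessor with probability at most $\tau$. By induction, the branches anchored on the path contribute a total factor $1+O(\tau)$, since there are at most $n$ of them.

The likelihood of the entry state $x$ is thus proportional to $1+\hat\lambda x$, with $\hat\lambda=\lambda_s+O(n\tau)$ for the observed state $s$. Summing out the entry $X$ gives

$$\lambda'=\frac{\gamma_U\hat\lambda}{1+\hat\lambda\sigma_Xc_X}=\gamma_U\big(\lambda_s+O(n\tau)\big).$$

The claim follows from $\gamma_U\lambda_s=\sigma_U\hat c_S$, $|\lambda_s|\le 1/2$ and $\gamma_U\le\tau/n$.

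**Claim 2.** *Whenever a child of $V$ is reached, the posterior mean of $V$ is $\sigma_VI_V+O(n\tau^2)$. In particular, it is at most $\tau$ in absolute value.*

Consider the deviation of the mean from $\sigma_VI_V$. When $V$ is listed, this deviation is zero if $V$ is on no return path, and at most $\tau^2$ if $V$ is an entry. For a later node on a return path, it is within $\tau^2$ of the deviation of the predecessor.

By property 2, the only later changes come from complete branches. Each changes a mean $\mu$ into

$$\frac{\mu+\lambda'}{1+\mu\lambda'}=\mu+\sigma_V\hat c_S+O(\tau^2).$$

Each node and each branch therefore adds $O(\tau^2)$ to the deviation at most once. This proves the claim.

**Decoding.** Let $X$ have parents $V_1,\dots,V_j$ with posterior means $\mu_i$. Consider a row that gives them states $v_i=\pm1$ and agrees with the evidence on the side parents. All other rows have probability zero and do not matter. By property 1 and Claim 2, this row tests the number

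$$2^{-j}\prod_i(1+v_i\mu_i)=2^{-j}\Big(1+\sigma\sum_iv_iI_{V_i}D^{\chi(V_i)}+O(n^2\tau^2)\Big).$$

Since $n^2\tau^2=\sigma_0\sigma$, the last term is at most $\sigma/4$ in absolute value. Different values of the integer sum therefore give tested numbers at least $2^{-d-1}\sigma$ apart. With $N=\lfloor2^{d+1}/\sigma\rfloor+1$ equally spaced intervals, the interval determines the sum. The sum determines every $I_{V_i}$, because the colors are distinct and $|I_{V_i}|<D/2$.

We can thus attach the required distribution to each interval that can occur, and any distribution to the others. This completes the induction. The bound on $N$ follows from the definitions of $J$, $C$, $D$ and $\sigma$. ∎

## C. Proof of Theorem 3

Let $\eta=\varepsilon/(3n)$. Mix every conditional distribution of the BN with the uniform distribution, giving the latter weight $\eta$. The new distribution $Pr_\eta$ has parameters at least $\xi=\eta/k$ and satisfies $Pr_\eta\ge(1-\eta)^nPr$ pointwise. The divergence of $Pr(Q,\mathbf E)$ from $Pr_\eta(Q,\mathbf E)$ is therefore at most $2n\eta$. By the chain rule, so is the conditional divergence of the two queries.

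Apply Theorems 1 and 2 to $Pr_\eta$. Give all nodes outside $\mathcal T$ uniform distributions, and omit the loose edges and the edges that enter nodes outside $\mathcal T$. The error is at most $2n\eta+n\eta=\varepsilon$.

On a polytree, $w=1$ and there are no loose edges. No side parent is a descendant of a node of $\mathcal T$, as this would create an undirected cycle. We may therefore keep every edge. Nodes outside $\mathcal T$ get uniform CPTs. They are listed after $\mathcal T$ if they descend from it, and before it otherwise.

Finally, suppose that $Q$ has children. Remove the $X$-sides of all edges $Q\to X$. Let $\mathbf E^-$ be the evidence nodes removed and $\mathbf E^+$ the rest. Build a TBN for the remaining network, and then append the removed nodes with their true CPTs. Its answer is proportional to $Pr'(q|\mathbf e^+)Pr(\mathbf e^-|q)$, while

$$Pr(q,\mathbf e^-|\mathbf e^+)=Pr(q|\mathbf e^+)Pr(\mathbf e^-|q).$$

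The divergence between these two distributions on $(q,\mathbf e^-)$ equals that between $Pr(Q|\mathbf e^+)$ and $Pr'(Q|\mathbf e^+)$. By the chain rule, it bounds the average divergence after conditioning on $\mathbf e^-$. ∎

## D. Proofs of Theorems 4 and 5

### D.1. Freezing a Coordinate

Call a function on a convex subset of $\mathbb R^3$ *$H$-simple* if its value is determined by the signs, in $\{-,0,+\}$, of $H\ge1$ affine functions. The points with a given sign pattern form a convex set. We use the standard bound that $j$ affine functions on $\mathbb R^3$ have at most $\sum_{i\le3}2^i\binom ji\le(2j+1)^3$ sign patterns. All random variables below have finite range.

**Lemma 1.** *Let $L$ be prime and $\delta\in(0,1)$, and assume the following.*

- *The variables $\alpha,\beta,\gamma$ are independent, and $u(\alpha)$ and $v(\beta)$ are uniform on $\mathbb F_L^\ell$.*
- *The point $z(\alpha,\beta)\in\mathbb R^3$ has a first coordinate $s(\alpha)$ that depends on $\alpha$ only.*
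- *Each $\Phi_{\beta,\gamma}$ is an $H$-simple function on the convex hull $P_\beta$ of the points $z(\cdot,\beta)$.*
- *$L^{\ell-1}\ge(32H/\delta)^7$.*

*Then for every function $g$ there are a value $\beta_0$ and a random pair $(\tilde z,\tilde t)$, independent of $\gamma$, such that $\tilde z\in P_{\beta_0}$ has a constant first coordinate, $\tilde t$ is uniform on $\mathbb F_L$, and*

$$\mathbb P\big[\Phi_{\beta_0,\gamma}(\tilde z)\ne g(\tilde t,\gamma)\big]\le\mathbb P\big[\Phi_{\beta,\gamma}(z)\ne g(\langle u,v\rangle,\gamma)\big]+3\delta .$$

*Proof.* **Packing.** Fix $\beta$, and fix the affine functions of each $\Phi_{\beta,\gamma}$. Call two points *far* if their sign patterns differ with probability more than $\delta$ over $\gamma$.

Suppose that $p\ge3$ points are pairwise far, and draw $j=\lceil2\ln p/\delta\rceil$ independent values of $\gamma$. Since $\binom p2e^{-\delta j}<1$, some draw separates all pairs. Hence

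$$p\le(2jH+1)^3\le(7H\ln p/\delta)^3 .$$

Using $(\ln p)^3\le87p^{1/4}$, we obtain $p\le p_0:=(32H/\delta)^4$.

**Rounding the coordinate.** Let $M=\lceil p_0/\delta\rceil$. For $i=1,\dots,M$, let $s_i$ be the least value with $\mathbb P[s\le s_i]\ge i/M$. Let $\bar s(\alpha)$ be the least $s_i$ that is at least $s(\alpha)$. Then $\bar s$ depends on $\alpha$ only and takes at most $M$ values. For each value $\sigma$, we have $\mathbb P[\bar s=\sigma,\ s<\sigma]\le1/M$.

With $\beta$ still fixed, call $\alpha'$ a *partner* of $\alpha$ if $s(\alpha')\ge\bar s(\alpha)$ and the points $z(\alpha,\beta)$ and $z(\alpha',\beta)$ are not far. Call $\alpha$ *stuck* if it has no partner. A stuck $\alpha$ has $s(\alpha)<\bar s(\alpha)$, since otherwise it is its own partner.

If $\alpha_1$ and $\alpha_2$ are stuck and $\bar s(\alpha_1)<\bar s(\alpha_2)$, then $s(\alpha_2)>\bar s(\alpha_1)$, so their points are far. Thus $\bar s$ takes at most $p_0$ values on stuck $\alpha$, and the probability of being stuck is at most $p_0/M\le\delta$.

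If $\alpha$ has a partner $\alpha'$, let $\bar z(\alpha,\beta)$ be a point with first coordinate $\bar s(\alpha)$ on the segment from $z(\alpha,\beta)$ to $z(\alpha',\beta)$. Whenever the two ends have the same sign pattern, so does $\bar z$. If $\alpha$ is stuck, let $\bar z$ be any point of $P_\beta$ with first coordinate $\bar s(\alpha)$. Doing this for every $\beta$ gives

$$\mathbb P\big[\Phi_{\beta,\gamma}(\bar z)\ne\Phi_{\beta,\gamma}(z)\big]\le2\delta .$$

**Preserving the inner product.** Let $t=\langle u,v\rangle$, and condition on an event $\bar s=\sigma$ of probability $\pi_\sigma$. Two independent copies of $u$ then coincide with probability at most $L^{-\ell}/\pi_\sigma$. Two distinct vectors have the same inner product with $v$ with probability $1/L$. So the collision probability of $t$ given $\beta$ is, on average over $\beta$, at most $1/L+L^{-\ell}/\pi_\sigma$.

A distribution on $\mathbb F_L$ with collision probability $\nu$ is within total variation distance $\frac12\sqrt{L\nu-1}$ of uniform. The expected distance from uniform of $t$ given $(\bar s,\beta)$ is therefore at most

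$$\sum_\sigma\frac{\pi_\sigma}2\sqrt{L^{1-\ell}/\pi_\sigma}\le\frac12\sqrt{ML^{1-\ell}}\le\delta .$$

Using fresh randomness, couple $t$ with a variable $\bar t$ that is exactly uniform given $(\bar s,\beta)$ and satisfies $\mathbb P[\bar t\ne t]\le\delta$.

Replacing $(z,t)$ by $(\bar z,\bar t)$ increases the probability of disagreement by at most $3\delta$. Condition on a value of $(\bar s,\beta)$ for which this probability is at most its average, and let $(\tilde z,\tilde t)$ have the conditional law of $(\bar z,\bar t)$. ∎

### D.2. The True Networks

Fix an integer $m$ and a prime $L$, and put $\rho=250m$ and $r=4\rho^2$. Divide the rungs of the main ladder into $r$ consecutive *blocks*. Index them in lexicographic order by

$$(i,g,j,o)\in\{1,\dots,\rho\}\times\{1,2\}\times\{1,\dots,\rho\}\times\{1,2\}.$$

The blocks with a given $i$ form a *group*, and those with a given $(i,g)$ form a *half*.

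The evidence bits are uniform and independent. The evidence of a block encodes integer vectors $\mathbf x$ and $\mathbf y$ of a common length $\ell$, which feed the $A$-side and the $B$-side respectively. If $h$ rungs of the main ladder follow the block, we arrange that

$$\ell\ge\rho(h+1)\qquad\text{and}\qquad\sum_{t\in\text{block}}Pr(X_t=Y_t=1\mid\mathbf e)=\frac{\langle\mathbf x,\mathbf y\rangle}{Z_0}, \tag{2}$$

where $Z_0$ is the same for all blocks.

*Flat ladder.* A block has $\ell=\rho(h+1)$ rungs, so $T=(\rho+1)^r-1$. Each input chain has $b=\lceil\log_2L\rceil$ nodes. A chain node copies its evidence bit with probability $1/2$, and otherwise copies its predecessor, which we take to be $0$ for the first node. Then $Pr(X_t=1|\mathbf e)=x_t/2^b$, where $x_t$ is the integer written by the evidence bits, and likewise for $Y_t$. So (2) holds with $Z_0=4^b$.

*Nested ladder.* Here $L=2$ and each block is a single rung, so $T=r$. Its side ladder has $\ell=\rho r$ rungs and evidence inputs $\mathbf x,\mathbf y\in\{0,1\}^\ell$. The root of the $i$-th side rung is $1$ with probability $1/i$. A side rail node copies its input if this root is $1$, and its predecessor otherwise. The two ends thus hold the same uniformly chosen coordinate of $\mathbf x$ and $\mathbf y$. So (2) holds with $Z_0=\ell$.

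*The main rails.* A rung in block $(i,g,j,o)$ has *kind* $2(g-1)+o\in\{1,2,3,4\}$. We arrange the rungs into *lists*. Within a group, all rungs of kind 1 form one list, and so do all rungs of kind 3. Each block of kind 2 or 4 is a list of its own.

The root $R_t$ consists of two independent bits.

- The *restart* bit is $1$ with probability $1/i$ at the first rung of group $i$, and is $0$ elsewhere. The last restart therefore occurs in a uniformly chosen group.
- The *hit* bit of the $a$-th rung of a list is $1$ with probability $1/(T-a+1)$. Each rung is therefore the first hit of its list with probability $1/T$.

Each rail holds a counter in $\{0,1,2,3,4,\text{dead}\}$. At a rung of kind $\kappa$, it applies three rules in order.

1. On a restart, set the counter to $0$.
2. On a hit with the counter at $\kappa-1$, set it to $\kappa$ if the input is $1$, and to dead otherwise.
3. At the last rung of a list, if the counter is still $\kappa-1$, set it to dead.

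The value 3 cannot occur in a first half, and the value 1 cannot occur in a second half. So five states suffice at each node. Let $Q=1$ iff both counters end at 4.

This happens exactly when the last restarted group selects four rungs and all their inputs are $1$. In each half, the selected rungs are the first hit among the blocks with $o=1$ and the first hit in the block that follows it. Input pairs of different rungs are independent given $\mathbf e$. Writing $s_{igjo}$ for the inner product of a block, (2) gives

$$Pr(Q=1|\mathbf e)=\frac FZ,\qquad F=\sum_{i=1}^{\rho}\prod_{g=1}^2\Big(\sum_{j=1}^\rho s_{igj1}\,s_{igj2}\Big),\qquad Z=\rho(TZ_0)^4 .$$

### D.3. TBNs with Binary Rails

**Lemma 2.** *Suppose that $N$, $Z$ and $3200\rho^2$ are all at most $W:=L^m$. Draw the entries of all vectors $\mathbf x,\mathbf y$ independently and uniformly from $\{0,\dots,L-1\}$. Then every TBN with binary rails, $N$ intervals and finite error satisfies $|Pr'(Q=1|\mathbf e)-F/Z|\ge1/(2Z)$ with probability at least $1/4$.*

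*Proof.* Call $\lfloor Z\,Pr'(Q=1|\mathbf e)+\frac12\rfloor\bmod L$ the *answer* and $F\bmod L$ the *target*. It suffices to show that they differ with probability at least $1/4$. Let $\delta=1/(100\rho^2)$.

**What a block does.** All evidence nodes are roots, so a tested posterior equals the posterior given all the evidence, whatever the order. Every node other than $Q$ has independent parents given the evidence. Its selection and its marginal therefore depend only on the marginals of its parents. In particular, they depend only on the evidence of its own side. This remains true if edges are omitted.

Describe the joint distribution of the two main rail nodes at a rung by the *state* $(p_A,p_B,c)$. Here $p_A$ and $p_B$ are the probabilities that each node is $1$, and $c$ is the probability that both are. Before the first rung, use the dummy state $(0,0,0)$.

Suppose that a block is entered with given marginals $(p_A,p_B)$. Then all its selections are determined by $\mathbf x$ and $\mathbf y$, and the outgoing state has the form

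$$\big(p_A'(\mathbf x),\ p_B'(\mathbf y),\ a(\mathbf x,\mathbf y)\,c+b(\mathbf x,\mathbf y)\big). \tag{3}$$

**What the rest of the ladder does.** Suppose that $h$ rungs remain, and fix their evidence. The answer is then a function of the current state, defined for every distribution on $\{0,1\}^2$. Only $2h+1$ nodes have selections that depend on this state, and each has at most 16 rows.

Fix one of the at most $N^{16(2h+1)}$ joint selections. All tested posteriors and the output are then affine in the state. Collect the affine functions that compare a tested posterior with a boundary between intervals, or compare $Z$ times the output with one of $\frac12,\frac32,\dots,Z-\frac12$. Do this for every joint selection.

If two states have the same signs on all these functions, then by induction along the nodes they lead to the same selections, and hence to the same answer. The number of functions is at most

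$$N^{16(2h+1)}\big(16(2h+1)N+Z\big)\le H_h:=W^{33h+18}.$$

So the answer is $H_h$-simple in the state. Since $32/\delta\le W$, we have

$$(32H_h/\delta)^7\le L^{m(231h+133)}\le L^{\rho(h+1)-1}. \tag{4}$$

We now modify the random experiment in three stages. Each step applies Lemma 1 and raises the probability that answer and target differ by at most $3\delta$. The modified experiments need not come from any TBN.

**Stage 1: constant marginals.** We treat the blocks from first to last. Each treated block has constant incoming and outgoing marginals. It acts on $c$ by a random affine map that takes valid states to valid states. It also carries a uniform *label* in $\mathbb F_L$, which replaces its inner product in the target. The map and label of one block may be dependent, but different blocks are independent.

To treat the next block, take $\alpha=u=\mathbf x$ and $\beta=v=\mathbf y$. Let $\gamma$ consist of the maps and labels of the earlier blocks and the evidence of the later ones. Let $z=(p_A',a,b)$ as in (3). Define $\Phi_{\beta,\gamma}(z)$ as the answer obtained from the state $(p_A',p_B'(\beta),ac+b)$, where $\gamma$ determines the incoming $c$.

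This state is affine in $z$. By convexity, it is valid for every $z\in P_\beta$ and every valid incoming $c$. So $\Phi_{\beta,\gamma}$ is $H_h$-simple on $P_\beta$. The target is a function of $\langle u,v\rangle\bmod L$ and $\gamma$. By (2) and (4), Lemma 1 applies. It fixes $\beta$, and hence $p_B'$. It also makes $p_A'$ constant and supplies the uniform label.

After $r$ steps, the experiment is a composition of independent random affine maps on $c$, followed by an $H_0$-simple function.

**Stage 2: constant slopes.** We treat the $2\rho$ halves one at a time. Within a half, let $\alpha$ consist of the maps and labels of the $\rho$ blocks with $o=1$, and $\beta$ of those with $o=2$. Let $u$ and $v$ be the two vectors of labels. Let $\gamma$ consist of all maps and labels outside the half. The target is again a function of $\langle u,v\rangle$ and $\gamma$.

Slopes multiply under composition, so the half acts by

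$$c\mapsto s(\alpha)\,s'(\beta)\,c+b(\alpha,\beta).$$

Take $z=(s(\alpha),b(\alpha,\beta),0)$. For fixed $\beta$ and $\gamma$, the final state is affine in $z$. Convex combinations of these maps still take valid states to valid states. So the answer is $H_0$-simple on $P_\beta$, and Lemma 1 applies with $\ell=\rho$, by (4) with $h=0$. It replaces the half by an affine map with a constant slope and a random intercept, together with a uniform label.

**Stage 3: a constant answer.** Let $\alpha$ consist of the intercepts and labels of the halves with $g=1$, and $\beta$ of those with $g=2$. All slopes are now constant, so the final value of $c$ has the form $s(\alpha)+s'(\beta)$. The target is the inner product of the two vectors of labels. Apply Lemma 1 with $z=(s(\alpha),0,0)$, $\ell=\rho$ and constant $\gamma$. The answer becomes constant while the target is uniform, so they differ with probability $1-1/L\ge1/2$.

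We used the lemma $r+2\rho+1\le7\rho^2$ times. The original probability of disagreement was therefore at least $1/2-21\rho^2\delta>1/4$. ∎

### D.4. Choosing the Parameters

By Pinsker's inequality, a gap of $1/(2Z)$ in the probability of $Q=1$ gives a divergence of at least $1/(2Z^2)$. Under the hypotheses and the evidence distribution of Lemma 2, the average divergence is thus at least $1/(8Z^2)$.

*Proof of Theorem 4.* Use the flat ladder. Here $\rho$ and $T$ depend only on $m$, and $2^b<2L$, so $Z\le256\rho T^4L^8$. Since $m\ge9$, Lemma 2 applies for large $L$. Its evidence distribution is the true one conditioned on all $2T$ integers being less than $L$. This event has probability at least $4^{-T}$. The error is therefore at least $4^{-T}/(8Z^2)$, which exceeds $L^{-17}$ for large $L$. ∎

*Proof of Theorem 5.* Use the nested ladder with $m=\lceil\log_2N\rceil$. Here $Z=\rho^5r^8=\Theta(m^{21})$, so Lemma 2 applies for large $N$. Its evidence distribution is the true one. The network has $n=5\rho r^2+3r+1=\Theta(m^5)$ nodes. The error is $\Omega(m^{-42})$, which exceeds $n^{-9}=\Theta(m^{-45})$ for large $N$. ∎

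## E. Proof of Theorem 6

We use logic sampling (Henrion, 1988) with the random choices fixed in advance. Let $M=\lfloor\ln N/(d\ln k)\rfloor$. In each of $M$ independent runs, draw a state from $\theta(X|\mathbf u)$ for every non-evidence node $X$ and every row $\mathbf u$. Since the evidence nodes are roots, each run turns any $\mathbf e$ into an exact sample from $Pr(\cdot|\mathbf e)$.

Let $Q$ have $k'$ states, and let $n_q$ count the runs with $Q=q$. Estimate $p_q=Pr(q|\mathbf e)$ by $(n_q+1)/(M+k')$. For $p_q>0$, the binomial variable $n_q$ satisfies $\mathbb E[1/(n_q+1)]\le1/((M+1)p_q)$. By Jensen's inequality, the expected divergence is at most

$$\ln\frac{M+k'}{M+1}\le\frac k{M+1}\le\frac{kd\ln k}{\ln N}.$$

Fix draws for which the average over $\mathbf e$ meets this bound.

The *code* of a hidden node is its vector of $M$ sampled states. It is a function of the codes of its hidden parents and the states of its evidence parents, and so are the counts at $Q$. Assign algebraically independent numbers in $(0,1)$ to all pairs of a hidden node and a code. A hidden node takes its first state with the probability assigned to its code, and its second state otherwise, whatever the states of its hidden parents.

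A row that agrees with the evidence then tests a product with one factor $p$ or $1-p$ for each hidden parent. This product takes at most $k^{dM}\le N$ values and determines the codes of the parents. One interval per value lets every node make the required selection, with $Q$ selecting the estimate. ∎

## F. Proof of Theorem 7

**Lemma 3.** *For all $\Delta$ and $t$ there is a $w$ such that every graph of degree at most $\Delta$ and bond size greater than $w$ contains a subdivision of the ladder graph with $t$ rungs.*

*Proof.* We use the standard comb argument. A *comb* is a path, called its spine, together with disjoint paths, called teeth, that meet the spine only in their first node. A tooth may be a single node.

A connected graph of degree at most $\Delta$ with sufficiently many marked nodes contains a comb with any prescribed number of teeth that end in marked nodes. To see this, take a minimal subtree containing the marked nodes and suppress its unmarked nodes of degree two. The result is a large tree of bounded degree, so it contains a long path. Each node of this path is marked or has a branch off the path that leads to a marked leaf.

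Now take two disjoint connected sets joined by many edges. Since degrees are bounded, many of these edges form a matching. Find a large comb in the first set whose teeth end in matched nodes. Then find a comb in the second set with $(t-1)^2+1$ teeth that end in partners of those nodes. This gives $(t-1)^2+1$ disjoint paths between the two spines.

Every sequence of $(t-1)^2+1$ distinct numbers has a monotone subsequence of length $t$ (Erdős & Szekeres, 1935). So $t$ of these paths meet the two spines in the same order or in opposite orders. Together with the spines, they contain the required subdivision. ∎

Suppose that a topological family $\mathcal C$ omits the ladder graph with $t$ rungs. By its closure properties, no member contains a subdivision of that graph. By Lemma 3, its members of degree at most $\Delta$ have bounded bond size. Theorem 3 then gives polynomial recovery.

Conversely, suppose that $\mathcal C$ contains all ladder graphs. Start from the one with $T+1$ rungs, subdivide its first $T$ rungs, and suppress one end of its last rung. The other end serves as $Q$. Attaching leaves repeatedly yields the skeleton of any flat ladder with $T$ rungs, so all these skeletons belong to $\mathcal C$.

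Assume that Definition 2 holds for $k=5$ and $\Delta=4$ with exponent $a$. Apply Theorem 4 with an integer $m\ge\max(9,18a)$, and take $\varepsilon=L^{-17}$. For large $L$ we have $n\le L$, so $(n/\varepsilon)^a\le L^m$. Definition 2 then gives a TBN with $N\le L^m$ and error at most $L^{-17}$, which contradicts Theorem 4. ∎
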